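# When Hashing Tames the Curse of Dimensionality: A Characterization by Subcube Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The `WISH` algorithm of Ermon, Gomes, Sabharwal and Selman reduces a sum over $\{0,1\}^n$ to optimization under random hash constraints, which the solver handles by propagation. We ask what a fast run of such a solver implies about the function being summed. We show that if $T$ propagations per instance certify the sum within a constant factor, then rejection sampling from a mixture of subcubes also works, at cost $(2n/\log T)^{O(\log T)}$. The converse holds with polynomial overhead. Both directions hold for every weight function and every pairwise independent hash family. We then remove the hash constraints altogether: $(2n/\log T)^{O(\log T)}$ MAP queries that only clamp variables suffice to approximate the sum. For parity constraints, both bounds are optimal up to the constant in the exponent.

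## 1 Introduction

Partition functions, marginal probabilities and model counts are sums with exponentially many terms. Universal hashing [3, 4] is one of the few general ways to approximate them with a guarantee. The `WISH` algorithm of Ermon et al. [1] restricts the space to a random bucket, asks a solver for the heaviest configuration in it, and combines polynomially many answers into a constant-factor estimate. The cost of integration thus moves into the solver, which in [1] is branch and bound with Gaussian elimination as a propagator.

We ask a converse question. *Suppose that the solver does finish quickly. What must the weight function look like, and was the hashing needed?*

We answer this for all solvers that use the hash constraints through propagation, however well they reason about the model itself. Up to quasi-polynomial overhead, such a solver can be fast exactly when the weight function lies under a short and reasonably tight mixture of subcubes. These are the functions that can be integrated by sampling in the style of Karp, Luby and Madras [9]. We also show that the mixture need not be known: its existence makes the sum computable from few MAP queries with ordinary evidence. Finally, we show that parity constraints can give a quasi-polynomial advantage, of exactly the order that our simulation loses.

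The main idea is to keep what the solver throws away. The partial assignments that propagation rejects must cover all heavy configurations. They may cover much more, but a large rejected subcube is unlikely to be rejected again under a fresh hash function. Our algorithm, **S**ampling-from-**I**ntersections-of-**F**ailed-**T**rails (`SIFT`), intersects the rejected subcubes of $O(\log n)$ independent runs. An entropy argument shows that the intersections have nearly the right size.

Later work on `WISH` improves its approximation factor [18] and its number of oracle calls [17], with the solver treated as a black box. The closest work on the solver is by Ermon et al. [2], who ask whether the parity-constrained problems can be tractable and prove NP-hardness for worst-case constraints. Dudek, Meel and Vardi [6] observe exponential running times on random CNF-XOR formulas and prove that their solution spaces shatter. Chew et al. [8] prove resolution lower bounds for encodings of parity, on instances that Gaussian elimination solves easily. Our cost measure is the number of theory conflicts over a fixed alphabet, for which Hadarean, Horn and King [7] give a lower bound criterion in SMT solving. These works exhibit hard instances. To our knowledge, the easy instances of a hashing-based method have not been characterized before. Piecewise envelopes also underlie samplers such as OS* [10], and counting with subcube queries is studied by Ron and Tsur [11].

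We apply the characterization to the Ising grids used in [1], where subexponential effort can only certify exponentially loose upper bounds. We also compute the exact exponent of branch and bound on independent variables. It peaks near $0.55n$ constraints, in line with the observation in [1] that instances with about $n/2$ constraints are the hardest.

## 2 Problem Statement and Assumptions

Let $n\ge4$, let $w:\{0,1\}^n\to\mathbb R_{\ge0}$, and let $W=\sum_x w(x)>0$. Logarithms are binary. A **cube** is the set of configurations that extend a partial assignment. Its dimension is the number of free variables, and its codimension is the number of fixed ones.

At **level** $i\in\{0,\dots,n\}$, `WISH` draws a bucket $H_i\subseteq\{0,1\}^n$ of a hash function with $2^i$ buckets and maximizes $w$ over it. A **nogood** is a cube disjoint from $H_i$. Each conflict reported by a propagator is a nogood. Each propagation gives one too, namely the current partial assignment together with the excluded value.

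**Assumption:** When the solver concludes that $\max_{H_i}w\le u$, the conclusion follows from $w$ and the nogoods that it has generated. Equivalently, these nogoods cover $\{x:w(x)>u\}$.

We call such a family of nogoods a **certificate** for $u$, and we charge the solver only for its size. Reasoning about $w$, clause learning, restarts and the search for useful nogoods are all free. Branching may depend on the hash function in any way. Section 5.4 relaxes the assumption in two directions.

### 2.1 The Cost of Propagation

**Definition 1.** Nonnegative numbers $u_0,\dots,u_n$ form a **$T$-step bound** if, for each $i$, with probability at least $1/2$ over $H_i$ there is a certificate for $u_i$ of size at most $T$. The **value** of the bound is
$$U=u_0+\sum_{i=1}^n2^{i-1}u_i .$$
The **propagation cost** $\tau(w)$ is the least integer $T\ge n$ for which there is a $T$-step bound with $U\le16W$.

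Give a solver a budget of $T$ nogoods, and let $u_i$ be the median of the upper bound that it proves at level $i$. These numbers form a $T$-step bound, and $U$ is the `WISH` estimate computed from them. The definition therefore allows early stopping and little effort on unimportant levels. The constant 16 is the approximation factor of [1]. We study upper bounds because a two-sided guarantee needs them. The anytime lower bounds of [1] need no certificate, and our results do not limit them.

### 2.2 Envelopes and Evidence

**Definition 2.** An **envelope** of $w$ is a function $g=\sum_jc_j1_{Q_j}\ge w$, where the $Q_j$ are cubes and $c_j\ge0$. Its **mass** is $\sum_jc_j|Q_j|$. The **envelope cost** $\kappa(w)$ is the least integer $K$ for which $w$ has an envelope with at most $K$ terms and mass at most $KW$.

Given such an envelope, draw $x$ in proportion to $g$ by choosing a term and then a uniform point of its cube. Accept $x$ with probability $w(x)/g(x)$. Accepted points are exact samples from $w/W$. The acceptance rate is $W$ divided by the mass, so $O(K/\epsilon^2)$ trials estimate $W$ within a factor $1+\epsilon$.

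An **evidence query** specifies a cube $Q$ and returns $\max_Qw$ with an arbitrary maximizer. It is a MAP query with some variables clamped and no other constraints.

## 3 Preliminaries

We assume throughout that the hash family is pairwise independent. That is, the events $x\in H_i$ have probability $2^{-i}$ and are pairwise independent. **Parity hashing** is the family used in [1], where $H_i=\{x:Ax=b \bmod 2\}$ for uniform $A\in\{0,1\}^{i\times n}$ and $b\in\{0,1\}^i$. The inequalities of Markov and Chebyshev give the following standard fact.

**Proposition 1.** *For every nonempty set $X$, we have $\Pr[H_i\cap X\ne\emptyset]\le|X|/2^i$ and $\Pr[H_i\cap X=\emptyset]\le2^i/|X|$.*

As in [1], let $b_i$ be the $2^i$-th largest weight. Grouping the configurations by rank gives $b_0+\sum_{i=1}^n2^{i-1}b_i\le W$. Put $\beta_i=b_{\max\{i-2,0\}}$. Fewer than $2^{i-2}$ configurations are heavier than $\beta_i$, so
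$$\Pr\Big[\max_{H_i}w\le\beta_i\Big]\ge\frac34,\qquad \beta_0+\sum_{i=1}^n2^{i-1}\beta_i\le4W. \tag{1}$$
Here the maximum over an empty bucket is 0. If an exact solver finishes within $T\ge n$ nogoods on three quarters of the instances at each level, then (1) gives $\tau(w)\le T$. Single-point nogoods show that $\tau(w)\le2^n$ always.

We write $h$ for the binary entropy function. Our overhead is
$$F(T)=\left(\frac{2n}{\log T}\right)^{12\log T}\qquad(n\le T\le2^n),$$
and we set $F(T)=F(2^n)$ for larger $T$. It is $n^{O(\log n)}$ for polynomial $T$, and $2^{o(n)}$ whenever $T=2^{o(n)}$.

## 4 The `SIFT` Algorithm

We first explain the idea. A bound $u_i$ at level $i$ suggests that at most about $2^i$ configurations are heavier than $u_i$. If few cubes of dimension $i$ covered them, we could give these cubes height $u_{i-1}$ and add up the levels. The result would be an envelope whose mass is controlled by $U$.

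A certificate already covers these configurations by few cubes, but its cubes may be far too large. A violated parity constraint on $n/2$ variables is a nogood of dimension $n/2$, however small $i$ is.

By Proposition 1, a given cube of dimension $i+s$ is a nogood with probability at most $2^{-s}$. Fix a heavy configuration $x$, and consider the nogood that covers it. If this nogood is usually large, then its set of fixed variables must change a great deal between runs. The nogoods covering $x$ in a few runs then fix many variables between them, so their intersection is small. Algorithm 1 forms all these intersections and keeps the small ones.

---

**Algorithm 1** `SIFT`$(w,T,u_0,\dots,u_n)$

1. Set $t\leftarrow\log T$ and $k\leftarrow\lceil7\log(2n/t)\rceil$.
2. For $i=1,\dots,n$, set $\mathcal C_i\leftarrow\emptyset$ and repeat $n^2$ times:
   - Run the solver on fresh level-$i$ buckets until it has produced $k$ certificates $\mathcal F_1,\dots,\mathcal F_k$ for $u_i$, each of size at most $T$.
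   - Form all nonempty cubes $Q_1\cap\dots\cap Q_k$ with $Q_j\in\mathcal F_j$.
   - Keep those of dimension at most $i+3t/2+1$. Split or enlarge them into cubes of dimension $i$, and add these to $\mathcal C_i$.
3. Return $g=u_n+\sum_{i=1}^nu_{i-1}\sum_{Q\in\mathcal C_i}1_Q$.

---

**Remark 1.** `SIFT` reads only the solver's nogoods. Once $g$ is built, sampling and estimation to any accuracy need no further hashing or optimization.

**Remark 2.** The analysis needs only that a run succeeds with probability at least $1/T$. It therefore applies even if the solver times out on almost every instance.

**Remark 3.** Counters such as ApproxMC [5] list all solutions in a bucket. Their nogoods and the listed points together cover the solution set, and Lemma 2 below applies to this cover as well.

## 5 Analysis

### 5.1 Characterizing the Cost of Propagation

Our main theorem shows that the two costs of Section 2 determine each other up to the overhead $F$.

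**Theorem 1.** *The following hold for every $w$ and every pairwise independent hash family.*

*(a) If $w$ has a $T$-step bound of value $U$, with $n\le T\le2^n$, then it has an envelope with at most $nF(T)+1$ terms and mass at most $4F(T)U$. In particular, $\kappa(w)\le16nF(\tau(w))$.*

*(b) Conversely, $\tau(w)\le5n^2\kappa(w)^2$.*

Since $\kappa$ does not involve hashing, no pairwise independent family, linear or not, has more than a quasi-polynomial advantage over another. The proof uses two lemmas, which are proved in the Appendix. The hypothesis of the first is a spread condition on the complement of $Y$, of the kind used in [14].

**Lemma 1.** *Let $Y$ be a random subset of $\{1,\dots,n\}$ with $\Pr[Y\subseteq J]\le2^{|J|-d}$ for every set $J$. If $k\ge5$ and $Y_1,\dots,Y_k$ are independent copies of $Y$, then*
$$\mathbb E\,|Y_1\cup\dots\cup Y_k|\ge d-0.9^kn .$$

**Lemma 2.** *Let $T\ge n$, and let $\mathcal F$ be a random family of at most $T$ cubes that always covers a fixed set $S$. Suppose that each cube $Q$ is contained in some member of $\mathcal F$ with probability at most $T2^i/|Q|$. Then $S$ is covered by at most $F(T)$ cubes of dimension $i$. For $T\le2^n$, the level-$i$ loop of Algorithm 1, applied to independent copies of $\mathcal F$, finds such a cover with probability at least $1-(2/e)^n$.*

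*Proof of Theorem 1.* (a) Let $S_i=\{x:w(x)>u_i\}$. Condition on the existence of a certificate of size at most $T$ at level $i$, and let $\mathcal F$ be one. A cube inside a nogood misses $H_i$. By Proposition 1 this has conditional probability at most $2\cdot2^i/|Q|$. So Lemma 2 gives a cover $\mathcal C_i$ of $S_i$ by at most $F(T)$ cubes of dimension $i$. Define $g$ as in Algorithm 1.

There are no nogoods at level 0, so $u_0\ge\max w$. If $w(x)\le u_n$, then $g(x)\ge w(x)$. Otherwise let $i\ge1$ be the least index with $w(x)>u_i$. Then $\mathcal C_i$ covers $x$, and $g(x)\ge u_{i-1}\ge w(x)$. Thus $g$ is an envelope. Its mass is at most
$$2^nu_n+F(T)\sum_{i=1}^n2^iu_{i-1}\le4F(T)U .$$

(b) Let $K=\kappa(w)$, with envelope $\sum_jc_j1_{Q_j}$. Put $u_i=\max\{\beta_i,W/(n2^i)\}$. By (1), $U\le4W+W/n+W/2\le5W$.

Every $x$ with $w(x)>u_i$ lies in a cube $Q_j$ with $c_j>W/(nK2^i)$. Call these cubes tall. As the mass is at most $KW$, their sizes sum to at most $nK^22^i$. With probability at least $3/4$, therefore, $\sum_{j\text{ tall}}|Q_j\cap H_i|\le4nK^2$.

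A cube minus one point is a disjoint union of at most $n$ cubes. Hence $Q_j\setminus H_i$ is a union of at most $1+n|Q_j\cap H_i|$ nogoods. By (1), with probability at least $3/4$ no configuration heavier than $u_i$ lies in $H_i$. Both events hold with probability at least $1/2$. In that case these nogoods form a certificate of size at most $K+4n^2K^2$. ∎

### 5.2 Removing the Hash Function

`SIFT` still uses hashing to find the envelope. One might suspect that this is where hashing helps, since the cubes of a good envelope can be hidden and $w$ can be very irregular inside them. In terms of access to $w$, however, clamping is enough.

**Theorem 2.** *Given $K\ge\kappa(w)$ and $\epsilon,\delta\in(0,1)$, one can compute a $(1+\epsilon)$-approximation of $W$, with probability at least $1-\delta$, from $\mathrm{poly}(n,K,1/\epsilon,\log(1/\delta))$ evidence queries.*

**Corollary 1.** *If $\tau(w)\le T\le 2^n$ for some pairwise independent family, then $\mathrm{poly}(F(T),1/\epsilon,\log(1/\delta))$ evidence queries suffice.*

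These are bounds on queries. The computation between queries does not access $w$, but in our algorithm it takes exponential time.

The difficulty is that the oracle may keep returning points from cubes that we already know. We need a query that avoids all of them and still meets an unknown cube. Given a list $\mathcal K$ of $m$ cubes, define a random **probe** as follows. Choose uniformly a cube $Q$ from $\mathcal K$, a point $z\in Q$, an ordering $\pi$ of the variables, and a position $q\in\{1,\dots,n\}$. The probe fixes the variables $\pi(1),\dots,\pi(q-1)$ as in $z$, and fixes $\pi(q)$ to the opposite of its value in $z$.

**Lemma 3.** *Let $Q^*$ and all cubes of $\mathcal K$ have dimension $\ell$. Let $X\subseteq Q^*\setminus\bigcup\mathcal K$ have size at least $\eta2^\ell$, where $\eta>0$. With probability at least $\frac1{2n}\left(\frac{\eta}{2m}\right)^4$, the probe meets $X$ and is disjoint from $\bigcup\mathcal K$.*

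We combine this lemma, proved in the Appendix, with the halving algorithm of learning theory [12]. As in [13], a few sampled hypotheses stand in for the majority vote.

*Proof of Theorem 2.* Suppose first that we know some $V\ge W$. We estimate $W$ to within $\gamma V$, where $\gamma=\epsilon/20$. Put
$$\eta=\frac{\gamma}{4nK^3},\qquad v_\ell=K^2V2^{-\ell},\qquad S_\ell=\{x:w(x)>v_\ell\}.$$
The set $S_0$ is empty. Each $x\in S_\ell$ lies in an envelope cube with $c_j>KV2^{-\ell}$, and such a cube has size less than $2^\ell$. So $K$ cubes of dimension $\ell$ cover $S_\ell$.

For each $\ell\in\{1,\dots,n\}$, maintain the list $\mathcal L$ of all $K$-tuples of $\ell$-dimensional cubes that cover the points of $S_\ell$ found so far. It is never empty and has at most $3^{nK}$ entries. Choose $n$ tuples that together cover every point covered by more than half of $\mathcal L$. They exist because $n$ random tuples miss each such point with probability less than $2^{-n}$. Let $\mathcal K_\ell$ be their $nK$ cubes.

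Draw probes for $\mathcal K_\ell$, and query those that are disjoint from $\bigcup\mathcal K_\ell$. An answer above $v_\ell$ reveals a point of $S_\ell$ covered by at most half of $\mathcal L$. We then update $\mathcal L$ and $\mathcal K_\ell$, which happens at most $2nK$ times.

If $|S_\ell\setminus\bigcup\mathcal K_\ell|\ge K\eta2^\ell$, then one of the $K$ cubes covering $S_\ell$ contains at least $\eta2^\ell$ of these points. By Lemma 3, each probe then succeeds with inverse polynomial probability. After polynomially many consecutive failures we stop. Except with a suitably small probability, we then have
$$\Big|S_\ell\setminus\bigcup\mathcal K_\ell\Big|<K\eta2^\ell .$$

Let $\hat g=v_n+\sum_{\ell=1}^nv_{\ell-1}\sum_{Q\in\mathcal K_\ell}1_Q$. Its mass $M$ is at most $3n^2K^3V$. A point with $v_\ell<w(x)\le v_{\ell-1}$ satisfies $\hat g(x)\ge w(x)$ unless $\mathcal K_\ell$ misses it. Therefore
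$$0\le W-\sum_x\min\{w(x),\hat g(x)\}\le\sum_{\ell=1}^nK\eta2^\ell v_{\ell-1}=\gamma V/2 .$$
For $x$ drawn in proportion to $\hat g$, the variable $M\min\{1,w(x)/\hat g(x)\}$ lies in $[0,M]$ and has mean $\sum_x\min\{w(x),\hat g(x)\}$. Evaluating it takes one query. By Hoeffding's inequality, polynomially many samples estimate the mean to within $\gamma V/2$.

Finally, start from $V=2^n\max w$, and halve $V$ as long as the estimate is below $V/3$. Such an estimate implies $W\le V/2$, so $V\ge W$ is maintained and there are at most $n+1$ rounds. In the last round $W\ge V/4$, so the error is at most $\epsilon W/5$. A union bound over the polynomially many random stages completes the proof. ∎

### 5.3 Matching the Overhead

The loss in Theorem 1(a) and Corollary 1 cannot be avoided.

**Theorem 3.** *There is a constant $c>0$ such that the following holds for parity hashing, all large $n$, and $n^{14}\le T\le2^{n/3}$. There is a class of $0/1$ weight functions, all with $\tau(w)\le T$, on which computing a $3/2$-approximation of $W$ with probability $2/3$ takes at least $F(T)^c$ evidence queries. Some member of the class has $\kappa(w)\ge F(T)^c$.*

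The gain comes from short parity constraints implied by the long ones.

**Lemma 4.** *Let $D\ge3$, $r\ge1$ and $\binom nr\ge2^{D+5}$. Under parity hashing, with probability at least $3/4$, the complement of $H_{n-D}$ is a union of at most $n2^{6r}$ nogoods.*

*Proof of Theorem 3.* Let $r=\lfloor(\log T)/7\rfloor$, $D=\lfloor r\log(n/r)\rfloor-5$ and $i=n-D$. Then $\log n\le r\le n/21$. Hence $n2^{6r}\le T$, $D\le n/4$, and $D=\Omega(\log F(T))=\Omega(\log^2n)$.

Every set $S$ with $2^i/32\le|S|\le2^i/4$ has $\tau(1_S)\le T$. To see this, take $u_j=1$ for $j<i$ and $u_j=0$ for $j\ge i$, so that $U=2^{i-1}\le16|S|$. Levels below $i$ need no nogoods. By Proposition 1 and Lemma 4, with probability at least $1/2$ the bucket $H_i$ misses $S$ and its complement is a union of at most $T$ nogoods. Higher levels use their first $i$ constraints in the same way.

Let $m=D+6+\lceil\log n\rceil\le n/2$. A given cube of dimension $m$ is missed by $2^i/32$ independent uniform points with probability at most $e^{-2n}<3^{-n}$. So some set $M$ of size $2^i/32$ meets every such cube. Our class consists of $1_M$ and the functions $1_{M\cup C}$, where $C$ is a cube of codimension $D+3$. All these supports have sizes in the range above, and $|M\cup C|\ge4|M|$.

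Let the oracle break ties in a fixed order that lists $M$ first. A query $Q$ can then distinguish $1_M$ from $1_{M\cup C}$ only if $\dim Q<m$ and $Q$ meets $C$. For such a dimension, put $a_j=1$ if variable $j$ is free in $Q$, and $a_j=1/2$ otherwise. The average of the $a_j$ is at most $3/4$. For a uniformly random $C$ with set of fixed variables $J$, Maclaurin's inequality gives
$$\Pr[Q\cap C\ne\emptyset]=\mathbb E\prod_{j\in J}a_j\le(3/4)^{D+3}.$$
The queries made on $1_M$ are independent of $C$, and the runs on the two inputs must differ with probability at least $1/3$. So at least $\frac13(4/3)^{D+3}$ queries are needed. Since this is superpolynomial in $n$, Theorem 2 shows that some member has $\kappa(w)\ge2^{\Omega(D)}$. ∎

### 5.4 Further Solvers

We now weaken the assumption of Section 2 in two ways.

**Linear programming bounds.** A nogood that fixes $x_j=a_j$ for $j\in J$ gives the valid inequality $\sum_{j\in J}|z_j-a_j|\ge1$. Let $P(H_i)\subseteq[0,1]^n$ be the polytope defined by the inequalities of all nogoods. For parity hashing it lies inside the parity polytopes [2, 15] of all the constraints and all their sums.

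An **LP certificate** for $u$ is a cover of $S=\{x:w(x)>u\}$ by cubes $R$ such that the convex hull of each $S\cap R$ misses $P(H_i)$. Suppose that a solver branches on variables and prunes with any linear relaxation of $\log w$ together with these inequalities. Its leaves form an LP certificate, because every mixture of points of $S$ has objective value above $\log u$.

**Linear literals.** Fix $N\ge n$ affine functions over $\mathbb F_2$ before the hash function is drawn, and let nogoods fix the values of any of them. This covers solvers that add the model's own parity constraints to the Gaussian elimination. After we parametrize the solutions of those constraints, the original variables become affine functions of the parameters.

**Theorem 4.** *(a) Theorem 1(a) holds for LP certificates, with $F((n+1)^2T)$ in place of $F(T)$.*

*(b) It holds for linear literals, with affine subspaces in place of cubes and $T^{O(\log N\log n)}$ in place of $F(T)$.*

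## 6 Evaluation on Standard Models

We now evaluate the costs analytically on models of the kind used in [1]. The theorems are proved in the Appendix.

### 6.1 Ising Models

By Theorem 1, a lower bound for the solver follows from a statement about envelopes, in which no hash function appears.

**Theorem 5.** *For every $\alpha\in(0,1)$ there is $c>0$ such that the following holds for all large $n$ and every pairwise independent family. Suppose that $\mu=w/W$ has entropy at most $(1-\alpha)n$, and that $\mu(Q)\le2^{-\alpha\operatorname{codim}Q}$ for every cube $Q$. Then every $2^{cn}$-step bound has value at least $2^{cn}W$, even with LP certificates.*

Consider an Ising model with $\pm1$ spins, maximum degree $\Delta$, fields $f_j$ and couplings $J_{jk}$. Suppose that the strength $|f_j|+\sum_k|J_{jk}|$ is at most $B$ at every site, and at least $a>0$ at $an$ or more sites. Under any conditioning of the other spins, each value of a spin has probability at least $\eta=1/(1+e^{2B})$. Hence $\mu(Q)\le(1-\eta)^{\operatorname{codim}Q}$.

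For the entropy, choose an independent set $I$ of at least $an/(\Delta+1)$ strong sites. For each $j\in I$, with probability at least $\eta^\Delta$ the field and all neighbors push spin $j$ in the same direction. Conditioning on the spins outside $I$ bounds the entropy by
$$n-|I|\,\eta^\Delta\Big(1-h\big(1/(1+e^{2a})\big)\Big).$$

So Theorem 5 applies with $\alpha$ depending only on $a$, $B$ and $\Delta$. This includes, with high probability as $n$ grows, the attractive and mixed random grids of [1] at any fixed positive strengths. It also includes independent biased coins.

### 6.2 The Hardest Level

Let $w(x)=\lambda^{|x|}$, where $0<\lambda<1$ and $|x|$ is the number of ones. A **branch-and-bound tree** for a bucket $H_i$ is a decision tree on the variables in which every leaf is a nogood or contains no configuration heavier than $\max_{H_i}w$. This grants the solver exact bounds for $w$, the optimal value in advance, and the best dynamic variable order.

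**Theorem 6.** *Fix $\rho\in(0,1)$, and let $p\in(0,1/2)$ satisfy $h(p)=\rho$. Under parity hashing at level $\lfloor\rho n\rfloor$, with probability $1-o(1)$, the smallest branch-and-bound tree has $2^{(\varphi(\rho)+o(1))n}$ leaves, where*
$$\varphi(\rho)=(1-\rho)\,h\!\left(\min\left\{\frac12,\frac p{1-\rho}\right\}\right).$$

| $\rho$ | 0.1 | 0.3 | 0.5 | 0.55 | 0.6 | 0.7 | 0.9 |
|---|---|---|---|---|---|---|---|
| $\varphi(\rho)$ | 0.098 | 0.272 | 0.380 | 0.387 | 0.379 | 0.300 | 0.100 |

Numerically, the maximum is at $\rho\approx0.55$. The peak reported in [1] thus appears even without interactions, and no variable ordering removes it.

## 7 Conclusion

We characterized the weight functions on which `WISH` has short certificates when its hash constraints are handled by propagation. Up to quasi-polynomial overhead, they are the functions with a cheap subcube envelope, whichever pairwise independent family is used. On these functions MAP queries with evidence alone approximate the sum. Parity constraints can save a quasi-polynomial amount over such queries, and no more.

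A larger advantage must therefore come from outside our model. The candidates include auxiliary variables or branching rules built from the hash constraints, as in solvers that learn disjunctions of parities [16], general cutting planes, and sparse hash families that are not pairwise independent. It also remains open whether the algorithm of Theorem 2 can be made efficient in time as well as in queries.

## A Appendix: Proofs

*Proof of Lemma 1.* Let $p_j=\Pr[j\in Y]$, $J_0=\{j:p_j\ge0.1\}$ and $Y'=Y\setminus J_0$. For every set $y$,
$$\Pr[Y'=y]\le\Pr[Y\subseteq J_0\cup y]\le2^{|J_0|+|y|-d}.$$
So the entropy of $Y'$ is at least $d-|J_0|-\mathbb E|Y'|$. By subadditivity it is at most $\sum_{j\notin J_0}h(p_j)$. Hence $d\le\sum_j\psi(p_j)$, where $\psi(p)=1$ for $p\ge0.1$ and $\psi(p)=p+h(p)$ otherwise.

The expected size of the union is $\sum_j(1-(1-p_j)^k)$. It therefore suffices to show that
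$$\psi(p)\le1-(1-p)^k+0.9^k .$$
For $p\ge0.1$ this is immediate. For $1/k\le p<0.1$ we have $\psi(p)<0.57<1-1/e\le1-(1-p)^k$.

In the remaining case $kp<1$, so $1-(1-p)^k\ge kp/2$. Put $a=2^{1-k/2}$. Using $h(p)\le p\log(e/p)$, we get
$$\psi(p)-kp/2\le p\log(ea/p)\le a\log e\le0.9^k .$$
The middle expression is maximized at $p=a$, and the last inequality holds for $k\ge5$. ∎

*Proof of Lemma 2.* If $T>2^n$ then $F(T)\ge2^n$ and there is nothing to prove. Otherwise let $t$ and $k$ be as in Algorithm 1. Then $k\ge7$, and $0.9^kn\le t/2$ because $0.9^7<1/2$.

Fix $x\in S$. Let $Y$ be the set of fixed variables of the first member of $\mathcal F$ that contains $x$. If $Y\subseteq J$, then this member contains the cube that agrees with $x$ on $J$, which has size $2^{n-|J|}$. So Lemma 1 applies with $d=n-i-t$.

Let $Z$ be the dimension of the intersection of the members chosen for $x$ in $k$ independent copies of $\mathcal F$. Then $\mathbb EZ\le i+3t/2$. Moreover $\Pr[Z<\mathbb EZ+1]\ge1/n$. This follows from Markov's inequality if $\mathbb EZ\le n-1$, and from $Z\le n$ otherwise.

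Each of the $n^2$ repetitions thus keeps a cube containing $x$ with probability at least $1/n$. They all fail with probability at most $e^{-n}$. A union bound over $x$ gives the stated success probability.

A repetition forms at most $T^k$ intersections, and each kept intersection yields at most $2T^{3/2}$ cubes. As $T\ge n\ge4$, the total is at most
$$2n^2T^{k+3/2}\le T^{k+4}\le T^{12\log(2n/t)}=F(T).\qquad∎$$

*Proof of Lemma 3.* Choose a uniform point $x\in Q^*$ and an independent uniform ordering $\pi$. Let $R_q$ be the cube that agrees with $x$ on $\pi(1),\dots,\pi(q)$. Put $s=\lceil3\log(2m/\eta)\rceil$.

For $Q\in\mathcal K$, let $B_Q$ be the set of variables that are fixed in $Q^*$ and free in $Q$. Let $C_Q$ be the set of variables that are fixed in $Q$ and free in $Q^*$. The dimensions are equal, so we can match $B_Q$ with $C_Q$ in pairs. Call $Q$ *late* if, for some $q$, the cube $R_q$ meets $Q$ and fixes at least $s$ variables of $B_Q$.

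We claim that $Q$ is late with probability at most $(3/4)^s$. Assume $|B_Q|\ge s$, and consider the first $s$ pairs that $\pi$ touches. For each of them, independently and with probability $1/4$, the member in $C_Q$ comes first and $x$ disagrees with $Q$ on it. Each of these first touches occurs no later than the $s$-th variable of $B_Q$. So any one of these events prevents $Q$ from being late, which proves the claim.

Call $(x,\pi)$ *good* if $x\in X$ and no cube is late. Since $m(3/4)^s\le\eta/2$, the pair is good with probability at least $\eta/2$.

Fix a good pair. Let $q\ge1$ be the first position at which $R_q$ is disjoint from $\bigcup\mathcal K$. It exists because $x\notin\bigcup\mathcal K$. The cube $R=R_q$ contains $x$, so it would be a successful probe. Some $Q\in\mathcal K$ meets $R_{q-1}$, and this $Q$ fixes $\pi(q)$ to the value opposite to that in $x$.

Let $f$ be the number of variables among $\pi(1),\dots,\pi(q-1)$ that are free in $Q$. Let $f^*$ be the number among $\pi(1),\dots,\pi(q)$ that are free in $Q^*$. As $Q$ is not late, $f\le f^*+s$. Given the ordering $\pi$, the probe therefore equals $R$ with probability at least
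$$\frac{2^{-f}}{mn}\ge\frac{2^{-s}}{mn}\,2^{-f^*}=\frac{2^{-s}}{mn}\cdot\frac{|R\cap Q^*|}{|Q^*|}.$$

For fixed $\pi$, the distinct cubes $R$ obtained in this way cover all $x$ for which $(x,\pi)$ is good. Summing over them and averaging over $\pi$, the probe succeeds with probability at least
$$\frac{2^{-s}}{mn}\cdot\frac\eta2\ge\frac1{2n}\Big(\frac\eta{2m}\Big)^4.\qquad∎$$

*Proof of Lemma 4.* The matrix $A$ has full row rank with probability at least $1-2^{-D}$. Given this, $\ker A$ is a uniform subspace of dimension $D$. It is distributed as the row space of a uniform $D\times n$ matrix $G$ conditioned on full rank.

Before conditioning, the vectors $Gy$ with $|y|=r$ are uniform and pairwise independent. They miss a given vector of $\mathbb F_2^D$ with probability at most $2^D/\binom nr\le1/32$. So with probability at least $15/16$ they include more than half of $\mathbb F_2^D$. Every vector is then a sum of two of them, and hence equals $Gy$ for some $|y|\le2r$. This event implies full rank, so conditioning only makes it more likely. The overall probability is at least $\frac78\cdot\frac{15}{16}>\frac34$.

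Assume that the event holds. Let $z$ be orthogonal to all $y\in\ker G$ with $|y|\le6r$. The rule $\phi(Gy)=z\cdot y$, for $|y|\le2r$, gives a well-defined map on $\mathbb F_2^D$, since two representations of a vector differ by an element of $\ker G$ of weight at most $4r$. The same argument with three representations shows that $\phi$ is linear. As $z_j=\phi(Ge_j)$ for every $j$, the vector $z$ lies in the row space of $G$.

It follows that $\ker G$, which is the row space of $A$, is spanned by its vectors of weight at most $6r$. So the bucket is defined by at most $n$ equations on at most $6r$ variables each. Their violating assignments are the required nogoods. ∎

*Proof of Theorem 4.* In both parts it suffices to cover $S=\{x:w(x)>u_i\}$, since the envelope is then assembled as before. We condition on the existence of a certificate of size at most $T$.

(a) Let $R$ be a cube of the LP certificate, and let $X\subseteq S\cap R$ be nonempty. The barycenter of $X$ lies outside $P(H_i)$, so it violates the inequality of some nogood $Q$. This says that the average Hamming distance from $X$ to $Q$ is less than 1. More than half of $X$ is therefore within distance 1 of $Q$. These points are covered by $Q$ and its translates $Q\oplus e_j$.

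Repeating this at most $n+1$ times covers $S\cap R$. In total we cover $S$ by at most $T'=(n+1)^2T$ cubes, each a nogood or a one-bit translate of a nogood. If a cube $Q'$ lies inside one of them, then $Q'$ or one of its $n$ translates misses $H_i$. This has conditional probability at most $2(n+1)2^i/|Q'|$. So Lemma 2 applies with $T'$.

(b) Fix $x\in S$, and intersect the nogoods that cover $x$ in successive independent runs. Let $C$ be the current intersection. Put $D=\dim C-i-\log T-1$ and $L=\log(2N+2)$. Suppose that $D>0$, and let $\Delta=\lfloor D/L\rfloor$.

If the next nogood lowers the dimension by at most $\Delta$, then the new intersection is cut out of $C$ by fixing at most $\Delta$ of the $N$ functions to their values at $x$. There are at most $(N+1)^\Delta$ such subspaces. Each misses the new bucket with conditional probability at most $T2^{i+\Delta-\dim C}=2^{\Delta-D-1}$. The total probability is at most $2^{L\Delta-D-1}\le1/2$.

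So with probability at least $1/2$ the dimension falls by more than $D/L$. Each run thus multiplies $\mathbb E\max\{D,0\}$ by at most $1-1/(2L)$. After $k=\lceil2L\ln(2n)\rceil$ runs this expectation is at most $1/2$. Then $\dim C\le i+\log T+2$ with probability at least $1/2$. As in Lemma 2, $n^2$ repetitions give a cover of $S$ by at most $4n^2T^{k+1}$ affine subspaces of dimension $i$. ∎

*Proof of Theorem 5.* Under $\mu$, the variable $\log(2^n\mu(x))$ is at most $n$ and has mean at least $\alpha n$. So the set $G$ on which it is at least $\alpha n/2$ has $\mu(G)\ge\alpha/2$.

Consider an envelope $g$ of mass $M$ with fewer than $\frac\alpha22^{\alpha^2n/4}$ terms. Its cubes of codimension at least $\alpha n/4$ have total probability less than $\alpha/2$. Hence some $x\in G$ lies only in cubes of size greater than $2^{n-\alpha n/4}$. For this $x$,
$$2^{-n+\alpha n/2}W\le w(x)\le g(x)\le2^{-n+\alpha n/4}M,$$
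so $M\ge2^{\alpha n/4}W$.

Choose $c<\alpha/8$ so small that $F((n+1)^22^{cn})\le2^{\alpha^2n/8}$ for large $n$. An ordinary certificate is also an LP certificate. By Theorem 4(a), a $2^{cn}$-step bound of value $U$ gives an envelope with few enough terms for the argument above, and with mass at most $4\cdot2^{\alpha^2n/8}U$. Thus $U\ge2^{\alpha n/8}W/4\ge2^{cn}W$ for large $n$. ∎

*Proof of Theorem 6.* Let $i=\lfloor\rho n\rfloor$, and let $r$ be the least number of ones in a point of $H_i$. Proposition 1, applied to Hamming balls, gives $r=pn+o(n)$ with probability $1-o(1)$. A leaf must miss $H_i$ or fix at least $r$ ones. We use the standard estimate that $2^{(\varphi(\rho)+o(1))n}$ strings of length $(1-\rho)n+o(n)$ have at most $pn+o(n)$ ones.

*Upper bound.* This is the usual enumeration over an information set from coding theory. Branch on the first $n-i$ variables, stopping whenever $r$ ones have been fixed. This gives at most $2^{(\varphi(\rho)+o(1))n}$ cubes. In each unfinished cube $Q$, continue until reaching a nogood or a single point of $H_i$. This takes at most $1+n|Q\cap H_i|$ leaves.

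For fixed $\epsilon>0$, consider all cubes of dimension $i$ whose prefix has at most $(p+\epsilon)n$ ones. With high probability they include every unfinished cube, and each contains one point of $H_i$ in expectation. Markov's inequality, followed by $\epsilon\to0$, gives the bound.

*Lower bound.* Let $s=\lceil2\sqrt n\rceil$. The space $\mathbb F_2^i$ has at most $4\cdot2^{s(i-s)}$ subspaces of dimension $s$. Each is orthogonal to $i$ given columns of $A$ with probability $2^{-si}$. By a union bound over at most $2^n$ sets of columns, with probability $1-o(1)$ every $i$ columns of $A$ have rank greater than $i-s$.

Walk down any branch-and-bound tree through nodes that meet $H_i$. Call a step *forced* if only one child meets $H_i$. In that case the column of the branching variable is outside the span of the other free columns, so the rank of the free columns drops by one. Hence fewer than $s$ of the first $n-i$ steps are forced.

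Take a string $z$ of length $n-i-s$ with fewer than $r-s$ ones, and follow its bits at the unforced steps. The walk uses up $z$ within $n-i$ steps. Until then it meets $H_i$ and has fixed fewer than $r$ ones, so it cannot reach a leaf. Different strings lead to disjoint subtrees. There are $2^{(\varphi(\rho)+o(1))n}$ such strings, and each contributes a leaf. ∎
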